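\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[skip=0.5\baselineskip plus 2pt minus 1pt]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{standing}{Standing assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title[Nonvanishing principal minors imply univalence]{Nonvanishing principal minors imply univalence:\\ the Gale--Nikaid\^o problem and nondegenerate variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

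\begin{abstract}
We prove that a continuously differentiable map on a rectangle of $\R^n$ is injective if no principal minor of its Jacobian matrix vanishes, whatever the signs of these minors. This answers, in every dimension, a question that goes back to Gale and Nikaid\^o (1965). None of the $2^n-1$ minors can be left out of the hypothesis. The result follows from an inverse mean value theorem on polyhedra, which we prove by means of Alexander duality. The same theorem shows that a nondegenerate variational inequality over a pointed polyhedron has at most one solution in the relative interior of each face. In particular, a polynomial complementarity problem whose Jacobian matrix is nondegenerate on the orthant has at most $2^n$ solutions, regardless of its degree, and this bound is attained in every degree.
\end{abstract}

\maketitle

\section{Introduction}
Given a polyhedron $K\subset\R^n$ and a continuously differentiable map $F:K\to\R^n$, the associated variational inequality is the problem
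\begin{equation}\label{VI}
\text{find } x\in K \ \text{ with } \ \langle F(x),x'-x\rangle\geq 0 \ \text{ for all } x'\in K.
\end{equation}
We write $\Sol(K,F)$ for its solution set. For $K=\R^n_+$, this is the nonlinear complementarity problem. A square matrix is called \emph{nondegenerate} when none of its principal minors is zero. A linear complementarity problem with a nondegenerate matrix has at most one solution with a given support, and hence at most $2^n$ solutions \cite{CPS92,Murty72}.

For polynomial $F$, Hieu \cite{Hieu20} bounded the dimension of $\Sol(K,F)$ through the ranks of the Karush--Kuhn--Tucker (KKT) Jacobians. He deduced that $\Sol(\R^n_+,F)$ is finite if the Jacobian matrix $J_F(x)$ is nondegenerate for all $x\in\R^n_+$ \cite[Corollary 4.2]{Hieu20}. A dimension argument does not count the solutions, and bounds of B\'ezout type, such as the bound $(d+1)^n$ of \cite{HIST24}, grow with the degree $d$. To recover the bound $2^n$ of the linear theory, one wants each system $F_i(x)=0$ ($i\in\beta$), $x_i=0$ ($i\notin\beta$) to have at most one nonnegative solution. This leads to the following question.

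\begin{quote}
\emph{Let $F$ be continuously differentiable on a rectangle $\Omega\subset\R^n$, and suppose that no principal minor of $J_F$ vanishes at any point of $\Omega$. Is $F$ injective?}
\end{quote}

The question goes back to Gale and Nikaid\^o \cite{GN65}; see also the monograph \cite{Par83}. They showed that the nonvanishing of the \emph{leading} principal minors, proposed by Samuelson \cite{Sam53}, does not suffice. They also showed that the answer is affirmative if all principal minors are positive, or if $n=2$. Inada \cite{Inada71} treated the case where all principal minors are negative. Olech, Parthasarathy, and Ravindran \cite{OPR90} treated maps whose Jacobian determinant has the sign opposite to that of the proper principal minors. Garcia and Zangwill \cite{GZ79} and Mas-Colell \cite{MC79} weakened the hypothesis of the Gale--Nikaid\^o theorem, the latter on arbitrary compact convex polyhedra, but their conditions still require positive minors. Campbell \cite{Cam94} proved Samuelson's assertion for rational maps that satisfy its hypothesis on the whole of $\R^n$; this does not cover a hypothesis made on an orthant or a box only. To our knowledge, the question has remained open for every $n\geq3$.

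We answer it affirmatively for all $n$ (Theorem~\ref{thm:GN}). The answer comes from an inverse mean value theorem, Theorem~\ref{thm:main}, which is our main result. On a rectangle it states that
\begin{equation}\label{intro_mvt}
q-p\in\conv\Big\{\Big(\big(J_F(x)_{\beta\beta}\big)^{-1}\big(F(q)-F(p)\big)_\beta,\ 0_{[n]\setminus\beta}\Big):\ x\in\Omega,\ \beta\subset[n]\Big\}
\end{equation}
for all $p,q\in\Omega$, where $[n]=\{1,\dots,n\}$ and $J_F(x)_{\beta\beta}$ is the principal submatrix indexed by $\beta$. The theorem holds on every polyhedron that contains no line, with the KKT matrices in place of the principal submatrices. It implies that \eqref{VI} has at most one solution in the relative interior of each face of $K$, and it gives a Lipschitz estimate for that solution (Corollary~\ref{cor:VI}). Under the hypothesis of \cite[Corollary 4.2]{Hieu20}, there are therefore at most $2^n$ solutions, and $F$ need not be polynomial (Corollary~\ref{cor:CP}).

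The proof never refers to the signs of the minors. To separate $F(p)$ from $F(q)$, we look for a vector $\varphi$ and a coordinatewise monotone path from $p$ to $q$ along which $\langle\varphi,F\rangle$ increases. For a set $\beta$ of coordinates, consider the unit vectors $\varphi$ supported in $\beta$ for which, at some point, no monotone motion in these coordinates increases $\langle\varphi,F\rangle$ to first order. Because $J_F(x)_{\beta\beta}$ is invertible, these vectors form a \emph{connected} subset of a sphere. By Alexander duality, one homology group of the complement vanishes. It is exactly the group that an argument of Sperner type needs in order to steer a path to $q$.

Section~\ref{sec:Pre} fixes the notation and provides two topological lemmas. In Section~\ref{sec:3} we prove the inverse mean value theorem and apply it to \eqref{VI}. Section~\ref{sec:4} treats rectangles and complementarity problems, and shows by examples that the results are sharp.

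\section{Preliminaries}\label{sec:Pre}
We first define nondegeneracy relative to a polyhedron, and then state what we need from topology. Norms are Euclidean norms and the corresponding operator norms.

\subsection{Variational inequalities over polyhedra}

\begin{standing}
The set
\begin{equation}\label{K_set}
K=\big\{x\in\R^n:\ \langle a_i,x\rangle\leq b_i\ (i\in[m]),\ \ \langle a'_j,x\rangle=b'_j\ (j\in[\ell])\big\}
\end{equation}
is nonempty and pointed, that is, it contains no line. Equivalently, it is nonempty and the vectors $a_i$ and $a'_j$ span $\R^n$. The map $F:K\to\R^n$ is of class $C^1$.
\end{standing}

Here a map $F$ on a convex set is of class $C^1$ if there is a continuous matrix function $J_F$ on that set such that $F(x')-F(x)-J_F(x)(x'-x)=o(\|x'-x\|)$ as $x'\to x$ within the set.

For $\alpha\subset[m]$, the \emph{pseudo-face} $K_\alpha$ is the set of points of $K$ at which exactly the inequalities indexed by $\alpha$ are active. The nonempty pseudo-faces are the relative interiors of the nonempty faces of $K$, and they partition $K$. Put
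$$L_\alpha:=\big\{u\in\R^n:\ \langle a_i,u\rangle=0\ (i\in\alpha),\ \ \langle a'_j,u\rangle=0\ (j\in[\ell])\big\}.$$
Pointedness means that $L_{[m]}=\{0\}$. If $x\in K_\alpha$ and $u\in L_\alpha$, then $x+tu\in K$ for small $|t|$. Hence
\begin{equation}\label{orth}
x\in\Sol(K,F)\cap K_\alpha\quad\Longrightarrow\quad F(x)\perp L_\alpha .
\end{equation}

We call a matrix $M\in\R^{n\times n}$ \emph{$K$-nondegenerate} if, for every $\alpha\subset[m]$,
\begin{equation}\label{nondeg}
u\in L_\alpha,\quad Mu\perp L_\alpha\quad\Longrightarrow\quad u=0 .
\end{equation}
This notion refers to the description \eqref{K_set}, and it involves all index sets $\alpha$, including those with $K_\alpha=\emptyset$. Let $A_\alpha$ be the matrix with rows $a_i^T$ ($i\in\alpha$) and $(a'_j)^T$ ($j\in[\ell]$). When these rows are linearly independent, \eqref{nondeg} is equivalent to the nonsingularity of
$$\begin{bmatrix}M&A_\alpha^T\\ A_\alpha&0\end{bmatrix}.$$
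For $M=J_F(x)$, this is the Jacobian matrix of the KKT map used in \cite{Hieu20}.

Let $M$ be $K$-nondegenerate. For each $w\in\R^n$ there is a unique $u\in L_\alpha$ with $Mu-w\perp L_\alpha$, and we write $u=M^{[\alpha]}w$. The matrix $M^{[\alpha]}$ is the constrained inverse of Bott and Duffin \cite{BD53}. If the columns of $U$ form a basis of $L_\alpha$, then
$$M^{[\alpha]}=U(U^TMU)^{-1}U^T,$$
and $M^{[\alpha]}=0$ if $L_\alpha=\{0\}$. This formula gives the following properties:
\begin{itemize}
\item[(I1)] the $K$-nondegenerate matrices form an open set, on which $M\mapsto M^{[\alpha]}$ is continuous;
\item[(I2)] $M^T$ is also $K$-nondegenerate, and $(M^T)^{[\alpha]}=(M^{[\alpha]})^T$;
\item[(I3)] $M^{[\alpha]}$ vanishes on $L_\alpha^\perp$ and maps $L_\alpha$ bijectively onto itself.
\end{itemize}

If $K$ is the nonnegative orthant or a compact box, with its usual description, then the $L_\alpha$ are the coordinate subspaces $\R^\beta=\{u:u_i=0\text{ for }i\notin\beta\}$, $\beta\subset[n]$. In this case $K$-nondegeneracy is ordinary nondegeneracy. For $L_\alpha=\R^\beta$, the vector $M^{[\alpha]}w$ is $(M_{\beta\beta})^{-1}w_\beta$ completed by zeros.

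\subsection{Two topological lemmas}

All chains are singular chains with coefficients in $\Z/2$. Reduced homology $\widetilde H_*$ is computed from the augmented chain complex, which has the group $\Z/2$ in degree $-1$. Thus $\widetilde H_{-1}(Y)=0$ if and only if $Y\neq\emptyset$.

\begin{lemma}\label{lem:Alex}
Let $S$ be homeomorphic to a sphere of dimension $k\geq0$, and let $E\subsetneq S$ be nonempty, compact, and connected. Then $\widetilde H_{k-1}(S\setminus E)=0$.
\end{lemma}

\begin{proof}
For $k=0$, the assertion is that $S\setminus E\neq\emptyset$. For $k\geq1$, Alexander duality \cite[Chapter VI, Section 8]{Bredon} identifies $\widetilde H_{i}(S\setminus E)$ with the reduced \v Cech cohomology group of $E$ in degree $k-i-1$. In degree $0$ this group vanishes, because $E$ is connected.
\end{proof}

The second lemma is a homological form of Sperner's lemma. Statements of this kind are well known (see, e.g., \cite{Mes01} for a simplicial version), and we give the standard acyclic carrier proof in the form that we need. A polytope counts as one of its own faces.

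\begin{lemma}\label{lem:Sperner}
Let $P$ be a nonempty polytope. Suppose that a topological space $Y_G$ is given for each nonempty face $G$ of $P$, that $Y_{G'}$ is a subspace of $Y_G$ whenever $G'\subset G$, and that
$$\widetilde H_{\dim G-1}(Y_G)=0\quad\text{for every } G.$$
If $e:Y_P\to P$ is continuous and $e(Y_G)\subset G$ for every $G$, then $e(Y_P)$ contains the relative interior of $P$.
\end{lemma}

\begin{proof}
The case $\dim P=0$ is trivial, so let $k:=\dim P\geq1$. Write $G'\prec G$ when $G'$ is a facet of $G$; the only facet of a vertex is the empty face. We use repeatedly that a face of codimension two in $G$ lies in exactly two facets of $G$.

Let $c_\emptyset:=1$ in degree $-1$. By induction on $\dim G$, choose chains $c_G$ of degree $\dim G$ in $Y_G$ with
\begin{equation}\label{chains}
\partial c_G=\sum_{G'\prec G}c_{G'} .
\end{equation}
This is possible because the right-hand side is a cycle of degree $\dim G-1$ in $Y_G$. Let $f_\emptyset:=1$, and let $f_G$ be the sum of the top-dimensional simplices of the barycentric subdivision of $G$, with vertices ordered by the dimensions of the corresponding faces. The chains $f_G$ satisfy the same relations \eqref{chains}.

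Put $h_\emptyset:=0$. Again by induction, choose chains $h_G$ of degree $\dim G+1$ in $G$ with
$$\partial h_G=e_\#c_G+f_G+\sum_{G'\prec G}h_{G'} .$$
The right-hand side is a cycle by \eqref{chains} and the induction hypothesis, and it bounds because $G$ is convex.

Now let $v$ be a relative interior point of $P$. All proper faces of $P$ lie in $P\setminus\{v\}$, so $e_\#c_P$ and $f_P$ represent the same class in $H_k(P,P\setminus\{v\})\cong\Z/2$. This class is nonzero, since $f_P$ is a fundamental chain of $P$. Therefore $e_\#c_P$ is not a chain in $P\setminus\{v\}$, and $v\in e(Y_P)$.
\end{proof}

\section{An inverse mean value theorem}\label{sec:3}

In this section we locate the difference $q-p$ of two points of $K$ in terms of $F(q)-F(p)$. Put
$$\alpha(p,q):=\{i\in[m]:\langle a_i,q-p\rangle=0\}.$$
Let $D(p,q)$ be the set of $x\in K$ such that, for every $i\in[m]$, the number $\langle a_i,x\rangle$ belongs to the closed interval with endpoints $\langle a_i,p\rangle$ and $\langle a_i,q\rangle$. This set is convex and contains $p$ and $q$. It is compact because $K$ is pointed. When $K$ is an orthant or a box, it is the box with opposite corners $p$ and $q$.

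The following lemma carries the whole argument.

\begin{lemma}\label{lem:key}
Let $p,q\in K$ be distinct, and suppose that $J_F(x)$ is $K$-nondegenerate for every $x\in D(p,q)$. Let $\eta\in\R^n$, and let $Q\subset\R^n$ be a compact convex set whose interior contains all the vectors
\begin{equation}\label{apex}
\big(J_F(x)^{[\alpha]}\big)^T\eta,\qquad x\in D(p,q),\quad \alpha(p,q)\subset\alpha\subset[m].
\end{equation}
Then
\begin{equation}\label{key}
\langle\eta,q-p\rangle\leq\max_{\varphi\in Q}\,\langle\varphi,F(q)-F(p)\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Write $v:=q-p$, $\alpha_0:=\alpha(p,q)$, and $D:=D(p,q)$. Taking $\alpha=[m]$ in \eqref{apex} shows that $0$ is an interior point of $Q$.

\emph{Step 1: the polytope of admissible directions.} Since $0\neq v\in L_{\alpha_0}$, we have $\alpha_0\neq[m]$. For $i\notin\alpha_0$, let $s_i\in\{-1,1\}$ be the sign of $\langle a_i,v\rangle$. Define
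$$C:=\{u\in L_{\alpha_0}:\ s_i\langle a_i,u\rangle\geq0\ \ (i\notin\alpha_0)\},\qquad
\tau(u):=\frac{\sum_{i\notin\alpha_0}s_i\langle a_i,u\rangle}{\sum_{i\notin\alpha_0}s_i\langle a_i,v\rangle}.$$
The definition of $D$ gives
\begin{equation}\label{interval}
D=(p+C)\cap(q-C).
\end{equation}
As $L_{[m]}=\{0\}$, the linear function $\tau$ is positive on $C\setminus\{0\}$. Hence
$$P:=\{u\in C:\tau(u)=1\}$$
is a polytope. The point $v$ lies in its relative interior, since $\tau(v)=1$ and $v$ satisfies the inequalities defining $C$ strictly.

For a nonempty face $G$ of $P$, let $\alpha(G)\supset\alpha_0$ be the set of $i\in[m]$ such that $\langle a_i,\cdot\rangle$ vanishes on $G$, and put $L_G:=L_{\alpha(G)}$. The affine hull of $G$ is $\{u\in L_G:\tau(u)=1\}$. Thus $L_G$ is the linear span of $G$, and $\dim L_G=\dim G+1$.

\emph{Step 2: functionals that always admit an ascent direction.} For $\varphi\in\R^n$ and $x\in D$, put
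$$g(\varphi,x):=J_F(x)^T\varphi-\eta .$$
For a nonempty face $G$ of $P$, let $S_G:=L_G\cap\partial Q$. Radial projection from $0$ shows that $S_G$ is homeomorphic to a sphere of dimension $\dim G$. Define
$$V_G:=\Big\{\varphi\in S_G:\ \max_{u\in G}\,\langle g(\varphi,x),u\rangle>0\ \text{ for every }x\in D\Big\},\qquad E_G:=S_G\setminus V_G .$$
If $G'\subset G$, then $S_{G'}\subset S_G$ and $V_{G'}\subset V_G$. We claim that \emph{$E_G$ is nonempty, compact, and connected.}

Consider the closed convex cone
$$G^\circ:=\{z\in L_G:\ \langle z,u\rangle\leq0\ \text{ for all }u\in G\}.$$
It contains no line, because $G$ spans $L_G$. It also contains a nonzero vector, namely the one that represents $-\tau$ on $L_G$. Hence $G^\circ\setminus\{0\}$ is nonempty and convex. It follows that the set $Z$ of unit vectors of $G^\circ$ is nonempty, compact, and connected.

For $x\in D$, put $R(x):=(J_F(x)^T)^{[\alpha(G)]}$. Let $\varphi,z\in L_G$. By the definition of the constrained inverse, $z$ is the orthogonal projection of $g(\varphi,x)$ onto $L_G$ if and only if $\varphi=R(x)(\eta+z)$. Moreover, $\langle g(\varphi,x),\cdot\rangle$ is nonpositive on $G$ if and only if this projection belongs to $G^\circ$. Therefore
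$$E_G=\partial Q\cap\big\{R(x)\eta+tR(x)z:\ x\in D,\ z\in Z,\ t\geq0\big\}.$$
For fixed $(x,z)\in D\times Z$, the ray $t\mapsto R(x)\eta+tR(x)z$ starts in the interior of $Q$, by \eqref{apex} and (I2). Its direction is nonzero by (I3). It therefore meets $\partial Q$ for exactly one value $t=t(x,z)$. By (I1) and compactness, $\|R(x)z\|$ is bounded away from zero, so the function $t(x,z)$ is bounded. Its graph is closed, so it is continuous. Thus $E_G$ is a continuous image of the nonempty compact connected set $D\times Z$, and the claim is proved.

If $G$ is a vertex, then $S_G$ has two points and $E_G$ consists of one of them, so $V_G\neq\emptyset$. Every nonempty face contains a vertex; hence all the sets $V_G$ are nonempty. Lemma~\ref{lem:Alex} now yields
\begin{equation}\label{homV}
\widetilde H_{\dim G-1}(V_G)=0 .
\end{equation}

\emph{Step 3: a continuous choice of ascent directions.} We introduce weights on the vertices of $P$, which will keep the chosen direction in a prescribed face. Let $u_1,\dots,u_\nu$ be the vertices of $P$, and let
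$$\Theta_G:=\Big\{\theta\in\R^\nu_+:\ \sum_j\theta_j=1,\ \ \theta_j=0\text{ whenever }u_j\notin G\Big\}.$$
For $y=(\varphi,\theta)\in S_P\times\Theta_P$ and $x\in D$, put
$$\omega_j(y,x):=\theta_j\max\{\langle g(\varphi,x),u_j\rangle,0\},$$
and define
$$Y_G:=\Big\{y\in S_G\times\Theta_G:\ \sum_j\omega_j(y,x)>0\ \text{ for every }x\in D\Big\}.$$
Then $Y_{G'}\subset Y_G$ for $G'\subset G$.

If $(\varphi,\theta)\in Y_G$, then $\varphi\in V_G$. Conversely, let $\varphi\in V_G$, and let $\theta\in\Theta_G$ satisfy $\theta_j>0$ for all $u_j\in G$. Then $(\varphi,\theta)\in Y_G$, because a linear function attains its maximum over $G$ at a vertex. Consequently, moving $\theta$ along a segment to the barycenter $\theta^G$ of $\Theta_G$ is a deformation retraction of $Y_G$ onto $V_G\times\{\theta^G\}$. By \eqref{homV},
\begin{equation}\label{homY}
\widetilde H_{\dim G-1}(Y_G)=0 .
\end{equation}

The map
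$$\xi:Y_P\times D\to P,\qquad \xi(y,x):=\frac{\sum_j\omega_j(y,x)\,u_j}{\sum_j\omega_j(y,x)},$$
is continuous. If $y=(\varphi,\theta)\in Y_G$, then $\xi(y,x)$ is a convex combination of vertices $u_j$ of $G$ with $\langle g(\varphi,x),u_j\rangle>0$. Hence
\begin{equation}\label{ascent}
\xi(y,x)\in G\quad\text{and}\quad\langle\eta,\xi(y,x)\rangle<\langle\varphi,J_F(x)\xi(y,x)\rangle\qquad(y\in Y_G,\ x\in D).
\end{equation}

\emph{Step 4: a polygonal path from $p$ to $q$.} Let $\Pi:\R^n\to D$ be the metric projection, and fix an integer $N\geq1$. For $y\in Y_P$, define
$$x^0:=p,\qquad x^{k+1}:=x^k+\frac1N\,\xi\big(y,\Pi(x^k)\big)\quad(0\leq k<N),\qquad e(y):=x^N-p .$$
The map $e$ is continuous. If $y\in Y_G$, then $e(y)$ is an average of $N$ points of $G$, so $e(Y_G)\subset G$. By \eqref{homY} and Lemma~\ref{lem:Sperner}, there is $y=(\varphi,\theta)\in Y_P$ with $e(y)=v$, that is, with $x^N=q$.

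Fix this $y$. Every increment $\delta^k:=x^{k+1}-x^k$ lies in $C$, so $x^k-p\in C$ and $q-x^k\in C$ for all $k$. By \eqref{interval}, all the points $x^k$ belong to $D$. In particular, $\Pi(x^k)=x^k$, and \eqref{ascent} gives
\begin{equation}\label{step}
\langle\eta,\delta^k\rangle<\langle\varphi,J_F(x^k)\delta^k\rangle\qquad(0\leq k<N).
\end{equation}
Let $\rho:=\max_{u\in P}\|u\|$, so that $\|\delta^k\|\leq\rho/N$. Let $\varepsilon_N$ be the maximum of $\|J_F(x)-J_F(x')\|$ over $x,x'\in D$ with $\|x-x'\|\leq\rho/N$. Integration along the segment $[x^k,x^{k+1}]\subset D$ yields
$$\|F(x^{k+1})-F(x^k)-J_F(x^k)\delta^k\|\leq\varepsilon_N\rho/N .$$
Summing \eqref{step} over $k$, we obtain
$$\langle\eta,q-p\rangle<\langle\varphi,F(q)-F(p)\rangle+\|\varphi\|\,\rho\,\varepsilon_N .$$
The vector $\varphi$ depends on $N$, but it belongs to the compact set $Q$. Since $J_F$ is uniformly continuous on $D$, we have $\varepsilon_N\to0$. Letting $N\to\infty$ proves \eqref{key}.
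\end{proof}

We can now state and prove our main result.

\begin{theorem}\label{thm:main}
Let $p,q\in K$, and suppose that $J_F(x)$ is $K$-nondegenerate for every $x\in D(p,q)$.
\begin{enumerate}
\item[\rm(a)] We have
\begin{equation}\label{mvt}
q-p\in\conv\Big\{J_F(x)^{[\alpha]}\big(F(q)-F(p)\big):\ x\in D(p,q),\ \ \alpha(p,q)\subset\alpha\subset[m]\Big\}.
\end{equation}
\item[\rm(b)] If $q-p\in L_\gamma$ and $F(q)-F(p)\perp L_\gamma$ for some $\gamma\subset[m]$, then $p=q$.
\end{enumerate}
In particular, if $J_F(x)$ is $K$-nondegenerate for every $x\in K$, then $F$ is injective on $K$.
\end{theorem}

\begin{proof}
(a) The case $p=q$ is trivial, so let $p\neq q$. Put $w:=F(q)-F(p)$, and let $T$ be the set in braces in \eqref{mvt}. By (I1), $T$ is compact, and so is its convex hull. Fix $\eta\in\R^n$ and $\varepsilon>0$. Let $Q$ be the closed $\varepsilon$-neighborhood of the convex hull of the vectors \eqref{apex}. Lemma~\ref{lem:key} gives
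$$\langle\eta,q-p\rangle\leq\max_{\varphi\in Q}\,\langle\varphi,w\rangle=\max_{u\in T}\,\langle\eta,u\rangle+\varepsilon\|w\| .$$
Let $\varepsilon\to0$. Since $\eta$ is arbitrary, the separation theorem shows that $q-p\in\conv T$.

(b) The condition $q-p\in L_\gamma$ implies $\gamma\subset\alpha(p,q)$. Hence $L_\alpha\subset L_\gamma$, and thus $F(q)-F(p)\perp L_\alpha$, for every $\alpha$ occurring in \eqref{mvt}. By (I3), the right-hand side of \eqref{mvt} is $\{0\}$.

The last assertion follows from (b) with $\gamma=\emptyset$.
\end{proof}

For $r\in\R^n$, we write $F+r$ for the map $x\mapsto F(x)+r$.

\begin{corollary}\label{cor:VI}
Suppose that $J_F(x)$ is $K$-nondegenerate for every $x\in K$. Let $\gamma\subset[m]$ and $r,r'\in\R^n$. If $p\in\Sol(K,F+r)\cap K_\gamma$ and $q\in\Sol(K,F+r')\cap K_\gamma$, then
\begin{equation}\label{Lip}
\|q-p\|\leq\kappa\,\|r-r'\|,\qquad \kappa:=\max\big\{\|J_F(x)^{[\alpha]}\|:\ x\in D(p,q),\ \gamma\subset\alpha\subset[m]\big\}.
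\end{equation}
Consequently, for every $r$, each pseudo-face contains at most one point of $\Sol(K,F+r)$, and the number of solutions is at most the number of nonempty faces of $K$.
\end{corollary}

\begin{proof}
We have $\gamma\subset\alpha(p,q)$. By \eqref{orth}, the vector $F(q)-F(p)-(r-r')$ is orthogonal to $L_\gamma$. By (I3), we may therefore replace $F(q)-F(p)$ with $r-r'$ in \eqref{mvt}. Taking norms gives \eqref{Lip}, and the remaining assertions are the case $r=r'$.
\end{proof}

The pointedness of $K$ cannot be dropped, as the counterexample of Gale and Nikaid\^o to Samuelson's assertion shows.

\begin{example}[\cite{GN65}]\label{ex:strip}
Let $K=\R\times[-3,3]$ and
$$F(x)=\big(e^{2x_1}-x_2^2+3,\ 4e^{2x_1}x_2-x_2^3\big).$$
The subspaces $L_\alpha$ are $\R\times\{0\}$ and $\R^2$. Condition \eqref{nondeg} holds for $J_F(x)$ and every $\alpha$, since
$$\partial F_1/\partial x_1=2e^{2x_1}>0,\qquad\det J_F(x)=2e^{2x_1}(4e^{2x_1}+5x_2^2)>0 .$$
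Nevertheless, $F$ vanishes at the two interior points $(0,2)$ and $(0,-2)$ of $K$.
\end{example}

\begin{remark}[Nonsmooth maps]\label{rmk:Clarke}
Let $F$ be only locally Lipschitz on a neighborhood of $K$, with Clarke generalized Jacobian $\partial F$. Write $D=D(p,q)$, and suppose that all matrices in $\mathcal M:=\bigcup_{x\in D}\partial F(x)$ are $K$-nondegenerate. Then \eqref{mvt} holds with the matrices of $\mathcal M$ in place of the $J_F(x)$. Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:VI} extend accordingly.

Indeed, $\partial F$ is upper semicontinuous with compact convex values \cite[Proposition 2.6.2]{Clarke}, so $\mathcal M$ is compact. For small $\varepsilon>0$, its closed $\varepsilon$-neighborhood $\mathcal M_\varepsilon$ consists of $K$-nondegenerate matrices. Every $x\in D$ has an open neighborhood on which the derivative of $F$ lies almost everywhere within $\varepsilon$ of the convex set $\partial F(x)$. By compactness, for small $\delta>0$ every ball of radius $\delta$ centered in $D$ lies in one of these neighborhoods. The mollification $F_\delta$ of radius $\delta$ then satisfies $J_{F_\delta}(x)\in\mathcal M_\varepsilon$ for $x\in D$. Apply Theorem~\ref{thm:main}(a), whose proof uses the map only on $D$, to $F_\delta$. Then let $\delta\to0$ and, using (I1), let $\varepsilon\to0$.
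\end{remark}

\section{Rectangles and complementarity problems}\label{sec:4}

We now specialize Theorem~\ref{thm:main} to bounds on the coordinates. A \emph{rectangle} is a product of $n$ intervals, which may be open, closed, or half-open, and bounded or unbounded. We denote by $B(p,q)$ the smallest compact rectangle containing $p$ and $q$.

\begin{theorem}\label{thm:GN}
Let $\Omega\subset\R^n$ be a rectangle, and let $F:\Omega\to\R^n$ be of class $C^1$. If no principal minor of $J_F$ vanishes at any point of $\Omega$, then $F$ is injective. More precisely, for all distinct $p,q\in\Omega$:
\begin{enumerate}
\item[\rm(a)] there is an index $i$ such that $(q_i-p_i)\big(F_i(q)-F_i(p)\big)\neq0$;
\item[\rm(b)] $\|q-p\|\leq\kappa\,\|F(q)-F(p)\|$, where $\kappa$ is the maximum of $\|(J_F(x)_{\beta\beta})^{-1}\|$ over $x\in B(p,q)$ and $\emptyset\neq\beta\subset[n]$.
\end{enumerate}
\end{theorem}

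\begin{proof}
Apply Theorem~\ref{thm:main} to $K=B(p,q)\subset\Omega$, described by $2n$ inequalities. The subspaces $L_\alpha$ are the coordinate subspaces, so the hypothesis of that theorem holds. Its part (a) gives \eqref{intro_mvt}, with $x$ restricted to $B(p,q)$, and taking norms proves (b).

To prove (a), let $\beta:=\{i:p_i\neq q_i\}$, so that $q-p\in\R^\beta$. If (a) failed, then $F(q)-F(p)$ would be orthogonal to $\R^\beta$, and Theorem~\ref{thm:main}(b) would give $p=q$.
\end{proof}

For $K=\R^n_+$, problem \eqref{VI} asks for $x\geq0$ with $F(x)\geq0$ and $\langle x,F(x)\rangle=0$. Two points of $\R^n_+$ lie in the same pseudo-face exactly when they have the same support. Since a compact rectangle has at most $3^n$ nonempty faces, Corollary~\ref{cor:VI} takes the following form.

\begin{corollary}\label{cor:CP}
Let $F$ be of class $C^1$ on $\R^n_+$, for instance a polynomial map of any degree, and suppose that $J_F(x)$ is nondegenerate for every $x\in\R^n_+$. Then, for every $r\in\R^n$, distinct points of $\Sol(\R^n_+,F+r)$ have distinct supports, and
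$$\big|\Sol(\R^n_+,F+r)\big|\leq2^n .$$
If $\R^n_+$ is replaced by a compact rectangle, the number of solutions is at most $3^n$.
\end{corollary}

Both bounds are attained in every dimension and every degree.

\begin{example}\label{ex:count}
Let $d\geq1$ and $F_i(x)=1-x_i-x_i^d$ for $i\in[n]$. On $\R^n_+$, the matrix $J_F(x)$ is diagonal with negative diagonal entries, hence nondegenerate. The polynomial $1-t-t^d$ equals $1$ at $t=0$ and $-1$ at $t=1$, and it has a unique positive root $t_0\in(0,1)$. Therefore
$$\Sol(\R^n_+,F)=\{0,t_0\}^n,\qquad\Sol([0,1]^n,F)=\{0,t_0,1\}^n .$$
\end{example}

Theorem~\ref{thm:GN} imposes $2^n-1$ conditions. The following example shows that it fails as soon as any one of them is removed, even for cubic maps whose other principal minors are all positive.

\begin{example}\label{ex:minors}
Fix a nonempty $\beta\subset[n]$, and put $k:=|\beta|$. Let $\Omega$ be the rectangle on which $-1\leq x_i\leq1$ for $i\in\beta$ and $0\leq x_i\leq1$ for $i\notin\beta$. With $t:=\frac1k\sum_{i\in\beta}x_i$ and $s:=\sum_{i\notin\beta}x_i$, define
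$$F_i(x)=x_i-t+\frac{t-t^3}{2k}+ts\quad(i\in\beta),\qquad F_i(x)=x_i-t^2\quad(i\notin\beta).$$
Consider a principal submatrix of $J_F(x)$ with $a$ indices in $\beta$ and $b$ indices outside $\beta$. If $\mathbf 1_{a\times b}$ denotes the matrix of ones, this submatrix is, up to a reordering of the indices,
$$\begin{bmatrix}I_a+\frac1k\big(-1+\frac{1-3t^2}{2k}+s\big)\mathbf 1_{a\times a}& t\,\mathbf 1_{a\times b}\\[1ex] -\frac{2t}{k}\,\mathbf 1_{b\times a}&I_b\end{bmatrix}.$$
Taking the Schur complement of $I_b$, we find that its determinant is
$$1-\frac ak+\frac ak\,\Big(\frac{1-3t^2}{2k}+s+2bt^2\Big).$$
On $\Omega$ we have $|t|\leq1$ and $s\geq0$. If $b\geq1$, the expression in parentheses is positive, and so is the determinant. If $b=0$ and $a\leq k-1$, the expression in parentheses is at least $-1/k$, so the determinant is at least $1-a(k+1)/k^2\geq1/k^2$. Thus every principal minor other than the one indexed by $\beta$ is positive on $\Omega$. However, if $\chi$ is the indicator vector of $\beta$, then $F(\chi)=F(-\chi)$: both vectors have the entries $0$ on $\beta$ and $-1$ elsewhere.
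\end{example}

On an open rectangle, proper principal minors that vanish \emph{identically} do no harm. Such minors arise, for example, from zero entries of a sparse Jacobian matrix. The next result applies in particular when $J_F$ is nonsingular and each of its principal submatrices has constant rank. Its proof adapts the diagonal perturbation that Gale and Nikaid\^o used for nonnegative minors.

\begin{corollary}\label{cor:zeros}
Let $F$ be of class $C^1$ on an open rectangle $\Omega$. Suppose that $\det J_F$ vanishes nowhere, and that every principal minor of $J_F$ vanishes either nowhere or everywhere on $\Omega$. Then $F$ is injective.
\end{corollary}

\begin{proof}
Suppose that $F(p)=F(q)$ with $p\neq q$, and choose a compact rectangle $B\subset\Omega$ having $p$ and $q$ in its interior. Put
$$F_\varepsilon(x):=F(x)+\diag(\varepsilon^{2},\varepsilon^{4},\dots,\varepsilon^{2^n})\,x .$$
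With the convention that the empty minor is $1$, we have
$$\det J_{F_\varepsilon}(x)_{\beta\beta}=\sum_{\gamma\subset\beta}\det J_F(x)_{\gamma\gamma}\prod_{i\in\beta\setminus\gamma}\varepsilon^{2^i}.$$
The powers of $\varepsilon$ in this sum are pairwise distinct, and the term with $\gamma=\emptyset$ is nonzero. Among the terms that do not vanish identically, the one of lowest order has a coefficient bounded away from zero on $B$. Hence, for small $\varepsilon>0$, the matrix $J_{F_\varepsilon}$ is nondegenerate on $B$, and $F_\varepsilon$ is injective on $B$ by Theorem~\ref{thm:GN}. On the other hand, $J_F(p)$ and $J_F(q)$ are nonsingular. By the implicit function theorem, the equation $F_\varepsilon(x)=F(p)$ has a solution near $p$ and another near $q$ for all small $\varepsilon$. This is a contradiction.
\end{proof}

\begin{remark}[A two-point characterization of nondegeneracy]\label{rmk:converse}
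Let $F$ be of class $C^1$ on a compact rectangle $B$ with nonempty interior. Then $J_F$ is nondegenerate on $B$ if and only if there is $c>0$ such that
\begin{equation}\label{twopoint}
\max_{i\in[n]}\big|(q_i-p_i)\big(F_i(q)-F_i(p)\big)\big|\geq c\,\|q-p\|^2\qquad\text{for all }p,q\in B.
\end{equation}
To see this, note that a matrix $M$ is nondegenerate exactly when no $u\neq0$ satisfies $u_i(Mu)_i=0$ for all $i$. If \eqref{twopoint} holds, differentiation gives $\max_i|u_i(J_F(x)u)_i|\geq c\|u\|^2$ at interior points $x$, and by continuity on all of $B$.

Conversely, let $J_F$ be nondegenerate on $B$, and suppose that \eqref{twopoint} fails for $c=1/k$ at a pair $p^k\neq q^k$, for each $k\geq1$. We may assume that $p^k\to p$, $q^k\to q$, and $(q^k-p^k)/\|q^k-p^k\|\to u$. If $p\neq q$, the limit contradicts Theorem~\ref{thm:GN}(a). If $p=q$, it gives $u_i(J_F(p)u)_i=0$ for all $i$, which contradicts the nondegeneracy of $J_F(p)$.
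\end{remark}

\begin{remark}
For positive principal minors, the Gale--Nikaid\^o theorem requires only that $F$ be differentiable. Our proof uses the continuity of $J_F$, or the upper semicontinuity of $\partial F$ as in Remark~\ref{rmk:Clarke}. We do not know whether Theorem~\ref{thm:GN} holds for every differentiable map.
\end{remark}

\end{document}
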